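# BLOW-UP AND THE SHARP GROWTH CONDITION FOR MULTICOMPONENT $H^{-1}$ GRADIENT FLOWS AND THEIR SAV SCHEMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of scalar auxiliary variable (SAV) schemes by Shen and Xu covers three-dimensional $H^{-1}$ gradient flows, with one or several components, whose potential is bounded below and has a Hessian of growth $|u|^p$, $p<4$. We show, for periodic boundary conditions, that the exponent 4 cannot be raised for systems. For every $p>4$ we construct a smooth positive potential on $\mathbb R^{44}$, homogeneous of degree $p+2$ outside a ball, and smooth data for which the flow blows up in finite time. The first-order SAV approximations are then unbounded in $H^2$ as the time step tends to zero. For $p=4$ and any number of components, smooth solutions are global and the scheme converges for each smooth datum, but the $H^2$ inequality of Shen and Xu fails, even for the scalar potential $1+u^6$.

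**Key words.** gradient flows, Cahn–Hilliard systems, finite-time blow-up, critical exponent, SAV schemes

**AMS subject classifications.** 35B44, 35K35, 35K55, 65M12

## 1. Introduction.

The purpose of this paper is to determine how far the growth condition in the convergence theory of Shen and Xu [8] for the SAV approach [9] can be relaxed. On $\Omega=(\mathbb R/2\pi\mathbb Z)^3$, we consider the energy

$$E[u]=\frac12\|\nabla u\|^2+E_1[u],\qquad E_1[u]=\int_\Omega F(u)\,dx,$$

where $u$ takes values in $\mathbb R^m$ and $F$ is smooth and bounded below. Its $H^{-1}$ gradient flow is

$$u_t=\Delta\mu,\qquad \mu=-\Delta u+g(u),\qquad g=\nabla F,\tag{1.1}$$

along which $dE/dt=-\|\nabla\mu\|^2$. If $F\ge1$, the first-order SAV scheme starts from $r^0=\sqrt{E_1[u^0]}$ and reads

$$\begin{aligned}
u^{n+1}-u^n&=\Delta t\,\Delta\mu^{n+1},\qquad \mu^{n+1}=-\Delta u^{n+1}+\frac{r^{n+1}}{\sqrt{E_1[u^n]}}\,g(u^n),\\
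r^{n+1}-r^n&=\frac{(g(u^n),u^{n+1}-u^n)}{2\sqrt{E_1[u^n]}}.
\end{aligned}\tag{1.2}$$

It conserves the mean, and its energy law [8, (1.8)] gives

$$\frac12\|\nabla u^n\|^2+(r^n)^2+\sum_{k<n}\Big(\frac12\|\nabla(u^{k+1}-u^k)\|^2+\Delta t\|\nabla\mu^{k+1}\|^2\Big)\le E[u^0].\tag{1.3}$$

A distinctive feature of [8] is that its analysis of (1.2) requires neither a Lipschitz condition on $g$ nor a lower bound on $D^2F$. Its assumptions amount to

$$|D^2F(u)|\le C(1+|u|^p),\qquad |D^3F(u)|\le C(1+|u|^{p-1})\tag{1.4}$$

for some $p<4$, a condition that comes from the PDE theory in [12]. If $u^0\in H^4$ and $M$ bounds $\|u^n\|_{H^1}+|r^n|$ for all $n$, then [8, Lemma 2.4] yields

$$\|\Delta u^n\|^2\le C(M)(T+1)+\|\Delta u^0\|^2+\Delta t\|\Delta^2u^0\|^2,\qquad n\Delta t\le T.\tag{1.5}$$

For smooth solutions, the $H^1$ error is then $O(\Delta t)$ [8, Theorem 4.1]. These results are extended to systems in [8, section 5.2].

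It is natural to suspect that the restriction on $p$ is technical. If $D^2F$ is bounded below, differentiating (1.1) in time gives finite-time bounds on $\|\nabla\mu\|$, and hence on $\|\Delta u\|$, whatever the growth of $F$. The classical blow-up examples for the Cahn–Hilliard equation [4] have energies that are unbounded below. Cholewa and Rodríguez-Bernal [3] obtained $H^2$ bounds for two classes of scalar nonlinearities of critical growth. Álvarez-Caudevilla and Galaktionov [2] discussed the possibility of supercritical blow-up for models with the stable sign. On the numerical side, later work treats higher-order SAV schemes [1], refined error estimates [7], and the loss of monotonicity at large steps [6]. We know of no earlier example of blow-up for (1.1) in three dimensions with $F$ bounded below.

We prove the following.

- For every $p>4$ and $m\ge44$, there is a potential $F\ge1$ satisfying (1.4) for which a smooth solution of (1.1) blows up (Theorem 3.1). For this solution, the scheme has no $H^2$ bound up to the blow-up time that is uniform in $\Delta t$ (Theorem 5.1).
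- For $p=4$ and every $m$, smooth solutions are global and bounded, and the scheme converges to them (Theorem 4.1 and Corollary 5.2).
- Inequality (1.5) is false for $p=4$, even when $m=1$ (Proposition 5.3).

The closest precedents are Tao's blow-up constructions for defocusing wave systems [10] and forced Schrödinger systems [11]. We take three ideas from them: choosing the solution before the potential, passing to Gram matrices, and exploiting the freedom in the energy current. The new difficulty is that (1.1) dissipates energy while transporting it. We construct oscillations that carry energy with negligible dissipation. A Hahn–Banach argument then reduces the remaining obstruction to a single number, which vanishes when $p>4$. No forcing term is needed.

Section 2 constructs a self-similar solution on $\mathbb R^3$, and section 3 transfers it to $\Omega$. Section 4 treats $p=4$, section 5 returns to the scheme, and section 6 contains concluding remarks.

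We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$. We identify $\mathbb C^k$ with $\mathbb R^{2k}$ through $\langle v,w\rangle=\operatorname{Re}\sum v_j\bar w_j$, and we set $L=\partial_t+\Delta^2$.

## 2. Self-similar solutions.

In sections 2 and 3 we fix $p>4$ and put

$$q=p+2,\qquad a=2/p\in(0,1/2),\qquad \Lambda=e^{\pi/2}.$$

On $\Pi=(\mathbb R^3\times(-\infty,0])\setminus\{(0,0)\}$ we use

$$r=|x|,\qquad \sigma=r^2,\qquad \rho=(r^4-t)^{1/4},\qquad y=\sigma/\rho^2\in[0,1],\qquad D=x\cdot\nabla .$$

**THEOREM 2.1.** *Let $m\ge44$. There exist a function $F_0$ on $\mathbb R^m$, positively homogeneous of degree $q$, smooth and positive away from $0$, and a smooth map $u_*:\Pi\to\mathbb R^m$ such that*

$$Lu_*=\Delta\nabla F_0(u_*),\qquad u_*(\Lambda x,\Lambda^4t)=\Lambda^{-a}u_*(x,t),\qquad c\rho^{-a}\le|u_*|\le C\rho^{-a}$$

*with $c>0$.*

### 2.1. Compatibility conditions.

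For $z\in\mathbb C$, let $S_z$ be the space of functions $\rho^zf(y)$ with $f\in C^\infty[0,1]$. These are the smooth functions on $\Pi$ that are radial in $x$ and homogeneous of degree $z$ under $(x,t)\mapsto(\kappa x,\kappa^4t)$. On them $D=2\sigma\partial_\sigma$. Put

$$z_\beta=2-a+i\beta,\qquad X_\beta=S_{z_\beta}.$$

A *field* is a finite tuple $\phi=(\phi_j)$ with $\phi_j\in X_{\beta_j}$ and *frequencies* $\beta_j\in4\mathbb Z$. The maps $u=\Delta\phi$ and $w=L\phi$ always satisfy $Lu=\Delta w$, so we want $w=\nabla F_0(u)$. For a field $\phi$ and a real $v\in S_{-2-2a}$, define

$$Q(\phi)=\big(\langle w,u\rangle,\langle w,Du\rangle,\langle w,u_t\rangle\big),\qquad \mathcal Av=(qv,Dv,v_t).$$

If $w=\nabla F_0(u)$ and $v=F_0(u)$, then Euler's identity and the chain rule require

$$Q(\phi)=\mathcal Av,\qquad v>0.\tag{2.1}$$

Both sides belong to the Fréchet space $Y\cong C^\infty([0,1];\mathbb R^3)$ of real triples in $S_{-2-2a}\times\sigma S_{-4-2a}\times S_{-6-2a}$. Concatenating fields adds their values of $Q$. For fields with matching frequencies, we write $Q(\phi,\psi)=Q(\phi+\psi)-Q(\phi)-Q(\psi)$.

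An element of $S_z$ is determined by its restriction to the *slice* $t=-1/4$, where

$$\partial_t=D-z.\tag{2.2}$$

Through this restriction we regard $C_c^\infty=C_c^\infty(\{0<r<\infty\})$ as a subspace of each $S_z$. Integrals on the slice are over $\mathbb R^3$, and $\operatorname{div}J=r^{-2}(r^2J)'$. Let $Y_c\subset Y$ consist of the triples with entries in $C_c^\infty$, and set

$$Z=\{(0,0,e)\in Y_c\},\qquad Z_-=\Big\{(0,0,e)\in Y_c:\int e\le0\Big\}.$$

### 2.2. Technical lemmas.

We begin with the linear equation.

**LEMMA 2.2.** *Let $\beta\in\{0,4\}$ and $z=z_\beta$.*

1. *The map $L:X_\beta\to S_{z-4}$ has a linear right inverse.*
2. *There is $s_\beta\in X_\beta$ with $Ls_\beta=0$ near $y=1$ and $s_\beta(x,0)=r^z$.*
3. *For each $y_0\in[0,1]$, there is a field $s$ with frequencies in $\{0,4\}$ such that, near $y_0$, $Ls=0$ and the vectors $u=\Delta s$, $\partial_\sigma u$, $u_t$ are linearly independent over $\mathbb R$.*

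*Proof.* Let $K$ be the forward fundamental solution of $L$. It is smooth on $\mathbb R^4\setminus\{0\}$ and homogeneous of degree $-3$. Near $t=0$, an element $w\in S_{z-4}$ is $r^{z-4}$ times a smooth function of $t/r^4$. It therefore extends to a smooth, radial, homogeneous function on $\mathbb R^4\setminus\{0\}$. With $X=(x,t)$, set

$$\phi(X)=\int_{\mathbb R^4}\big[K(X-X')-K(-X')-x\cdot\nabla K(-X')\big]w(X')\,dX'.\tag{2.3}$$

In terms of the parabolic distance $d$ from $X'$ to $0$, the integrand is $O(d^{-6-a})$ near $0$ and $O(d^{-7-a})$ at infinity. The homogeneous dimension is 7, so the integral converges. The function $\phi$ is radial and homogeneous of degree $z$, and $L\phi=w$ in distributions. By hypoellipticity it is smooth away from $0$. Thus $L$ is onto, which proves part 1.

For part 2, take $\chi\in C_c^\infty(\mathbb R)$ equal to 1 near 0, and let $\phi_\delta$ be given by (2.3) with $w=\chi(t/(\delta r^4))\Delta^2r^z$. By dominated convergence, $\phi_\delta(x,0)\to0$ as $\delta\to0$. For small $\delta$, a multiple of $\chi(t/r^4)r^z-\phi_\delta$ has the required properties.

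For part 3, first let $y_0<1$ and take $\beta=4$. On the slice, $Ls=0$ is the ODE $\Delta^2s+(D-z)s=0$. If $y_0>0$, it has local solutions with arbitrary values of $\Delta s$ and $\partial_\sigma\Delta s$ at $y_0$. The same is true at $y_0=0$, because the series $s=\sum c_j\sigma^j$ with

$$(2j+2)(2j+3)(2j+4)(2j+5)c_{j+2}=(z-2j)c_j$$

is an entire solution with $\Delta s=6c_1+zc_0\sigma/6+\cdots$. Choose two solutions for which $u,\partial_\sigma u\in\mathbb C^2$ are independent over $\mathbb C$, and cut them off away from $y_0$. Since $u_t=2\sigma\partial_\sigma u+(a-4i)u$, the three vectors are independent over $\mathbb R$.

At $y_0=1$, take $s=(s_0,s_4)$. At $r=1$, $t=0$, each component of $(u,Du,u_t)$ is a nonzero multiple of $(1,\gamma,-P(\gamma))$, where $\gamma=z_\beta-2$ and $P(\gamma)=(\gamma+1)\gamma(\gamma-1)(\gamma-2)$. A real linear relation would force $P$ to agree with an affine function at $-a$ and $-a\pm4i$. This is impossible, since the second divided difference of $P$ at these points is $6(a+\frac12)^2-\frac{37}2<0$. ∎

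The next lemma describes what oscillations can produce. Its second part allows any redistribution of energy and any loss of energy.

**LEMMA 2.3.** *The following limits hold in $C^\infty$, along sequences of fields supported in a fixed compact subset of $\{0<r<\infty\}$.*

1. *Every pair of real functions $e_1,e_2\in C_c^\infty$ is a limit of the first two entries of $Q(\phi)$, where each $\phi$ uses the frequency $0$ and one other frequency.*
2. *Every element of $Z_-$ is a limit of $Q(\phi)$, where each $\phi$ uses a single frequency.*

*Proof.* We use two elementary facts. A function in $C_c^\infty$ with integral zero equals $\operatorname{div}J$ for some $J\in C_c^\infty$. A real $J\in C_c^\infty$ is the difference of the squares of $(\chi\pm J)/2$, where $\chi\in C_c^\infty$ equals 1 on its support. Below, $\psi\in C_c^\infty$ is real. The factors $e^{ikr}$ cancel in inner products, so the remainders in these products are estimated in every $C^l$ norm.

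For part 1, give $\psi$ the frequency 0. By (2.2) and integration by parts,

$$\int Q_1(\psi)=\Big(\frac52-a\Big)\int|\nabla\psi|^2-\int|\nabla\Delta\psi|^2.$$

Dilating and multiplying $\psi$, we can make this any real number. We may therefore assume $\int e_1=0$.

Let $A$ be a tuple of functions in $C_c^\infty$, and give $\beta^{-1/2}A$ the frequency $\beta$. As $\beta\to\infty$, its pair $(Q_1,Q_2)$ tends to

$$\big(\langle-iA,\Delta A\rangle,\ \langle-iA,D\Delta A\rangle\big).$$

For $A=\psi e^{ikr}$, this limit is $(-k\operatorname{div}\psi^2,\ k^3r\psi^2+O(k^2))$. Two components with $k=\pm1$ produce $e_1$ exactly. The components $|k|^{-3/2}\psi e^{ikr}$ produce $(0,\pm r\psi^2)$ as $k\to\pm\infty$, so two of them correct the second entry.

For part 2, give $\beta^{-1}\psi$ the frequency $\beta$. Then $Q\to(0,0,\psi\Delta\psi)$ as $\beta\to\infty$, and $\int\psi\Delta\psi$ can be any nonpositive number. It remains to produce $(0,0,\pm\operatorname{div}\psi^2)$ along a common sequence of frequencies tending to infinity.

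Take $\phi=\varepsilon\psi e^{ikr}$ with frequency $\beta$. Then $w=\Delta u+(D-z_\beta)\phi$ and $Q_3=Q_2+aQ_1+\beta\langle w,-iu\rangle$. Moreover,

$$\begin{aligned}
Q_1,\ Q_2&=\varepsilon^2O(|k|^7+\beta|k|^3),\\
\beta\langle(D-z_\beta)\phi,-iu\rangle&=\varepsilon^2O(\beta|k|^3+\beta^2k^2),\\
\beta\langle\Delta u,-iu\rangle=\beta\operatorname{div}\langle u',-iu\rangle&=-\varepsilon^2\beta\big(k^5\operatorname{div}\psi^2+O(k^4)\big).
\end{aligned}$$

Choosing $k=\pm n^2$, $\beta=n^5$, and $\varepsilon^2=n^{-15}$ with $n$ even, we obtain $Q(\phi)=(0,0,\mp\operatorname{div}\psi^2)+O(1/n)$. ∎

To turn approximations into identities, we use Gram matrices. For a field $\phi=\rho^{z_\beta}f(y)$ with a single frequency, put

$$G[\phi]_{jk}=\sum_l f_l^{(j)}\overline{f_l^{(k)}},\qquad 0\le j,k\le4.$$

This matrix belongs to the real Fréchet space $\mathcal H$ of smooth Hermitian $5\times5$ matrix functions on $[0,1]$ satisfying

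$$G_{jk}'=G_{j+1,k}+G_{j,k+1},\qquad 0\le j,k\le3.\tag{2.4}$$

The maps $w,u,\partial_\sigma u,u_t$ involve at most four derivatives of $f$, with smooth coefficients. Hence $Q(\phi)=\mathcal Q_\beta G[\phi]$ for a continuous linear map $\mathcal Q_\beta:\mathcal H\to Y$. We write $G>0$ if $G$ is positive definite on all of $[0,1]$. This is an open condition, and it holds for $f=(1,y,\dots,y^4)$.

The following variant of the fundamental theorem of curves replaces the Nash embedding theorem used in [10, 11].

**LEMMA 2.4.** *For each $\beta$, every $G>0$ in $\mathcal H$ equals $G[\phi]$ for some $\phi\in X_\beta^5$.*

*Proof.* Let $N$ be the shift matrix with $N_{j,j+1}=1$, and let $e$ be the last basis vector. By (2.4), the Hermitian matrix $G'-NG-GN^*$ vanishes outside its last row and column. It therefore equals $eb^*+be^*$ for a smooth vector $b$. With $A=N+eb^*G^{-1}$, we have $G'=AG+GA^*$.

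Solve $X'=AX$ with $X(0)=G(0)^{1/2}$. Uniqueness for linear ODEs gives $XX^*=G$. The rows of $X$ satisfy $X_j'=X_{j+1}$ for $j\le3$, so we may take $f=X_0$. ∎

**LEMMA 2.5.**

1. *For every $e\in Y$, there are fields $s,f$ with matching frequencies in $\{0,4\}$ such that $Ls=0$ and $Q(s,f)=e$ near $y=0$ and near $y=1$.*
2. *The space $\mathcal R=\mathcal Q_0\mathcal H+\mathcal Q_4\mathcal H$ is all of $Y$.*

*Proof.* Let $I\subset[0,1]$ be a relatively open interval on which a field $s$ has the properties in Lemma 2.2(3), and put $u=\Delta s$. Suppose $e$ is supported in a compact interval $J\subset I$. By linear independence we can solve

$$\big(\langle w,u\rangle,\ 2\sigma\langle w,\partial_\sigma u\rangle,\ \langle w,u_t\rangle\big)=e$$

with $w_j\in S_{z_{\beta_j}-4}$ supported in $J$ and linear in $e$. To do so, solve on $\rho=1$ and extend by homogeneity. Lemma 2.2(1) gives $f$, linear in $e$, with $Lf=w$. Then $Q(s,f)=e$ on $I$. Applying this to cutoffs of $e$ near the two endpoints, cutting off $s$ and $f$, and concatenating proves part 1.

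Next, enlarge $J$ so that $I\setminus J\subset(0,1)$. On each of the at most two components of $I\setminus J$, the field $f$ solves a regular homogeneous ODE. It thus vanishes there if $e$ satisfies finitely many linear conditions. In that case $1_If$ is smooth and $e=Q(s,1_If)\in\mathcal R$. A finite partition of unity shows that $\mathcal R$ has finite codimension. Since $\mathcal R$ is the range of a continuous linear map between Fréchet spaces, it is closed.

For a fixed function $\phi\in C_c^\infty$ on the slice, $Q(\phi)$ is a polynomial of degree at most two in the assigned frequency $\beta$. Its values at $0$ and $4$ lie in $\mathcal R$. So does its value at $-4$, which is the value at $4$ for $\bar\phi$. Hence all its values lie in $\mathcal R$. Lemma 2.3(2) now gives $Z\subset\mathcal R$, and then Lemma 2.3(1) gives $Y_c\subset\mathcal R$. Finally, $Y=\mathcal R+Y_c$ by part 1. ∎

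### 2.3. Solving the compatibility conditions.

For a finite set $B\subset4\mathbb Z$ containing $B_0=\{0,4\}$, define the convex cone

$$\mathcal C_B=\Big\{\sum_{\beta\in B}\mathcal Q_\beta G_\beta-\mathcal Av:\ G_\beta\in\mathcal H,\ G_\beta>0,\ v\in S_{-2-2a},\ v>0\Big\}.$$

It is open by Lemma 2.5 and the open mapping theorem. If $B'$ is obtained by adjoining the frequencies of a field $\phi$ to $B$, then

$$\mathcal C_B+Q(\phi)\subset\mathcal C_{B'}.\tag{2.5}$$

Indeed, the Gram matrices of $\phi$ are positive semidefinite, and openness lets us compensate for a small positive definite matrix at each new frequency. Note also that an open cone containing $0$ is all of $Y$.

**PROPOSITION 2.6.** *There is a set $B$ of at most four frequencies with $\mathcal C_B=Y$.*

*Proof. Step 1: the first two equations.* Take $c_0\in\mathcal C_{B_0}$ and apply Lemma 2.5(1) to $-c_0$. The triple

$$c=c_0-\kappa^{-2}Q(f)+Q(\kappa s+\kappa^{-1}f)=c_0+Q(s,f)+\kappa^2Q(s)$$

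lies in $Y_c$. For large $\kappa$ it also lies in $\mathcal C_{B_0}$, by openness and (2.5).

By Lemma 2.3(1), there is a field $\phi$ with $c+Q(\phi)-d\in Z$, where $d$ is so small that $c-d\in\mathcal C_{B_0}$. Thus $\mathcal C_{B_1}$ meets $Z$ for a set $B_1$ of at most three frequencies, and

$$\mathcal C_{B_1}+Z=Y.\tag{2.6}$$

*Step 2: the energy balance.* We claim that $0\in\mathcal C_{B_1}+Z_-$. Otherwise, the Hahn–Banach theorem gives a continuous linear functional $\ell$ that is negative on this open convex cone. The cone is preserved by adding elements of $Z_-$, triples $Q(\phi)$ with $\phi\in X_4$, and triples $-\mathcal Av$ with $v\ge0$. Consequently,

$$\ell(Q(\phi))\le0\quad(\phi\in X_4),\qquad \ell(\mathcal Av)\ge0\quad(v\ge0),\tag{2.7}$$

and, for some $\eta\ge0$,

$$\ell(0,0,e)=\eta\int e\qquad(e\in C_c^\infty).\tag{2.8}$$

It suffices to prove $\eta=0$. Then (2.6) would give $\ell\le0$ on $Y$, and so $\ell=0$, a contradiction.

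For a smooth triple $e$ on the slice supported in $1\le r\le2$, write $e_R(r)=e(r/R)$. Call an integer $\theta\ge3$ *admissible* if $\ell(e_R)=O(R^\theta)$ as $R\to\infty$, uniformly on every $C^\infty$-bounded family of such triples. Admissible integers exist, because $\ell$ has finite order and each seminorm of $e_R$ in $Y$ grows at most polynomially. We show that admissibility of $\theta$ implies

$$\ell\big((e_1,e_2,0)_R\big)=O(R^{\theta-1}),\tag{2.9}$$

with the same uniformity.

Let $s=s_4$, $z=z_4$, and $\gamma=z-2$. For large $r$ on the slice, $Ls=0$ and $r^{-z}s$ is a smooth function of $r^{-4}$ with value 1 at 0. Since $\gamma\notin\mathbb R$, there is a unique complex function $\omega$, smooth and supported in $[1,2]$, such that

$$r^{2-2a}\langle\omega,z(z+1)\rangle=e_1,\qquad r^{2-2a}\langle\omega,\gamma z(z+1)\rangle=e_2.$$

Let $Dh=\omega$ with $h=0$ for $r\le1$, and put $f_R=R^{2a-2}h(r/R)s$. For $r\ge2R$ this is a constant multiple of $s$, so $f_R\in X_4$. For large $R$, the function

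$$Lf_R=R^{2a-2}\big(\omega(r/R)s+[\Delta^2,h(\cdot/R)]s\big)$$

is supported in $R\le r\le2R$, and the commutator term is of relative order $R^{-4}$. Also $\Delta s=z(z+1)r^\gamma(1+O(r^{-4}))$ and $(\Delta s)_t=O(r^{-a-4})$, and these estimates may be differentiated with $D$. It follows that

$$Q(s,f_R)=(e_1,e_2,0)_R+R^{-4}\tilde e_R,\qquad Q(f_R)=R^{2a-2}\hat e_R,$$

where $\tilde e,\hat e$ depend on $R$ but remain in a bounded family supported in $[1,2]$.

By (2.7), the Cauchy–Schwarz inequality applies to the quadratic form $-\ell\circ Q$ on $X_4$. Therefore

$$|\ell(Q(s,f_R))|\le2|\ell(Q(s))|^{1/2}|\ell(Q(f_R))|^{1/2}\le CR^{a-1+\theta/2}\le CR^{\theta-1}.$$

As $R^{-4}\ell(\tilde e_R)=O(R^{\theta-4})$, this proves (2.9).

By (2.8), the third entry of a triple contributes $O(R^3)$. Thus $\theta-1$ is admissible whenever $\theta\ge4$ is. Hence 3 is admissible, and (2.9) holds with $\theta=3$.

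Now take a nonzero smooth $V\ge0$ supported in $[1,2]$, and let $v=V(r/R)$ on the slice. Then $v_t=(D+2+2a)v$ and $\int Dv=-3\int v$. By (2.7)–(2.9),

$$0\le\ell(\mathcal Av)=\eta\,(2a-1)R^3\int V+O(R^2).$$

Since $p>4$, we have $2a-1<0$. This forces $\eta=0$ and proves the claim.

*Step 3: the third equation.* By Step 2, there is $e\in Z_-$ with $-e\in\mathcal C_{B_1}$. Lemma 2.3(2) and openness give a field $\phi$ with a single frequency such that $-Q(\phi)\in\mathcal C_{B_1}$. Adjoin this frequency to $B_1$ to obtain $B$. Then $0\in\mathcal C_B$ by (2.5). ∎

### 2.4. Construction of the potential.

*Proof of Theorem 2.1.* We first choose two components that will make the direction of $u_*$ an embedding. The field $\psi=(\sigma\rho^{-a}+i\rho^{2-a},\ \sigma\rho^{-a+4i})$ satisfies

$$\Delta\psi=\rho^{-a}(h_0+ih_1,\ \rho^{4i}h_2),$$

where, with $\xi=y^2$,

$$\begin{aligned}
h_0&=6-9a\xi+a(a+4)\xi^2,\qquad h_1=(2-a)\big(5y-(2+a)y^3\big),\\
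h_2&=h_0-16\xi^2+4i\xi\big(9-(2a+4)\xi\big).
\end{aligned}$$

The function $h_0$ is positive and decreasing on $[0,1]$. Furthermore,

$$|h_2|^2-h_0^2=16\xi^2\big(69-(72+18a)\xi+(32+8a+2a^2)\xi^2\big).$$

The $\xi$-derivative of this expression is at least $16\xi(138-243\xi+128\xi^2)$, which is positive for $\xi>0$. Hence $|h_2|/h_0\ge1$, and this ratio has positive derivative for $y>0$. At $y=0$, the ratio $h_1/h_0$ has nonzero derivative.

By Proposition 2.6, $-Q(\psi)\in\mathcal C_B$. Realize the corresponding Gram matrices by Lemma 2.4 and concatenate the resulting fields with $\psi$. We obtain a solution $(\phi,v)$ of (2.1) with at most $4\cdot5+2=22$ complex components. Adding zero components, we regard $u_*=\Delta\phi$ and $w=L\phi$ as maps into $\mathbb R^m$. The scaling law holds because all frequencies lie in $4\mathbb Z$, and the lower bound on $|u_*|$ holds because $h_0>0$.

The remaining step follows [10, section 3]. Since $aq=2+2a$, the maps

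$$\nu=u_*/|u_*|,\qquad f=v/|u_*|^q,\qquad k=w/|u_*|^{q-1}$$

are smooth functions of $(y,\log\rho)$ on the compact annulus $\Sigma=[0,1]\times(\mathbb R/\frac\pi2\mathbb Z)$. The direction $\nu$ smoothly determines $h_1/h_0$ and $\rho^{4i}h_2/h_0$. Thus it embeds $\Sigma$ in the unit sphere. By (2.1),

$$\langle k,\nu\rangle=qf,\qquad \langle k,d\nu\rangle=df.\tag{2.10}$$

We extend $f$ from $\nu(\Sigma)$ to a smooth positive function on the sphere whose gradient along $\nu(\Sigma)$ is $k-qf\nu$. The tangential derivatives are already correct by (2.10). In a chart that flattens $\nu(\Sigma)$, add a function linear in the transverse variables to obtain the required transverse derivatives, first extending the coefficients across $\partial\Sigma$ if necessary. These local extensions are positive near $\nu(\Sigma)$. Patch them by a partition of unity, using the constant 1 away from $\nu(\Sigma)$. Their values and gradients agree on $\nu(\Sigma)$, so patching preserves both.

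Set $F_0(u)=|u|^qf(u/|u|)$. Then $\nabla F_0(\nu)=k$, so $\nabla F_0(u_*)=w$ and $Lu_*=\Delta\nabla F_0(u_*)$. ∎

## 3. Blow-up of periodic solutions.

**THEOREM 3.1.** *Let $p>4$ and $m\ge44$, and let $F_0$ be given by Theorem 2.1. Let $F\in C^\infty(\mathbb R^m)$ be any function for which $D^2F-D^2F_0$ is bounded. Then there exist $u^0\in C^\infty(\Omega;\mathbb R^m)$ and $T>0$ such that (1.1) has a smooth solution on $[0,T)$ with $u(0)=u^0$ and, for some $c>0$,*

$$c(T-t)^{-1/(2p)}\le\|u(t)\|_{L^\infty}\le C(T-t)^{-1/(2p)}.$$

In particular, we may take $F\ge1$ with $F=F_0$ outside a ball. Such an $F$ satisfies (1.4) and the dissipativity condition $u\cdot g(u)\ge c|u|^q-C$. The theorem also allows $F$ to be prescribed on any bounded set.

Put $\alpha=1/(2p)$, $g_0=\nabla F_0$, and $A=D^2F_0(u_*)$. Then

$$|A|\le C\rho^{-2}\le C|t|^{-1/2},\qquad A(\Lambda x,\Lambda^4t)=\Lambda^{-2}A(x,t).$$

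We work with continuous functions on $\mathbb R^3\times[-\tau,0)$, where $\tau=\Lambda^{-4j}$ and $j\in\mathbb N$, and with the norms $|v|_b=\sup_t|t|^b\|v(t)\|_{L^\infty}$. Equations are understood through Duhamel's formula. We use the kernel estimate

$$\|\nabla^ke^{-t\Delta^2}\|_{L^\infty\to L^\infty}\le C_kt^{-k/4}.\tag{3.1}$$

The linear step is a Lyapunov–Perron argument, in which the initial value is chosen to suppress the unstable modes.

**LEMMA 3.2.** *There exist $b\in(0,\alpha)$ and $C$, independent of $j$, and linear maps $f\mapsto v$ such that $Lv=\Delta(Av+f)$ and $|v|_b\le C|f|_{b+1/2}$.*

*Proof.* On $C_b(\mathbb R^3;\mathbb R^m)$, let $S$ map $v(\cdot,-1)$ to $v(\cdot/\Lambda,-\Lambda^{-4})$, where $Lv=\Delta(Av)$. Let $S_0$ be the corresponding operator for $A=0$. By (3.1), the powers of $S_0$ are uniformly bounded.

The operator $S-S_0$ is compact. Indeed, on the unit ball the Duhamel term is bounded in $C^1$ by (3.1), and it tends to zero uniformly as $|x|\to\infty$ because $A$ decays. Thus the spectrum of $S$ is discrete outside the closed unit disk. Choose $b\in(0,\alpha)$ so that the circle of radius $\Lambda^{4b}$ avoids it. Let $P_-$ and $P_+$ be the Riesz projections for the inside and the outside of this circle; both are real operators.

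By scaling, the functions $v_n=v(\Lambda^{-n}\cdot,-\Lambda^{-4n})$ must satisfy $v_{n+1}=Sv_n+f_n$, where $f_n$ is linear in $f$ and $\|f_n\|_{L^\infty}\le C\Lambda^{4bn}|f|_{b+1/2}$. A solution with the same bound is

$$v_n=\sum_{j\le k<n}S^{n-1-k}P_-f_k-\sum_{k\ge n}S^{n-1-k}P_+f_k,$$

where negative powers act on the range of $P_+$. Solving between consecutive times gives $v$. ∎

*Proof of Theorem 3.1.* Let $\chi\in C_c^\infty(\{|x|<2\})$ equal 1 for $|x|\le1$. We seek $u=\chi U+h$, where $U=u_*+v$ is defined on $\mathbb R^3$ and $h$ is periodic. Terms supported in $|x|<2$ are regarded as functions on $\Omega$. With $W=g_0(U+h)$, it suffices to solve $LU=\Delta W$ on $\mathbb R^3$ together with

$$Lh=\Delta\big(g(u)-g_0(u)\big)+\Delta\big(g_0(u)-\chi W\big)+[\Delta,\chi]W-[\Delta^2,\chi]U\tag{3.2}$$

on $\Omega$, with $h(-\tau)=0$. The first equation is

$$Lv=\Delta\big(Av+Ah+\mathcal N(v+h)\big),\qquad \mathcal N(\zeta)=g_0(u_*+\zeta)-g_0(u_*)-A\zeta.$$

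Given $(v,h)$ with $|v|_b,|h|_b\le1$, define $\tilde v$ by Lemma 3.2 with $f=Ah+\mathcal N(v+h)$. Define $\tilde h$ by solving (3.2) with its right-hand side evaluated at $(v,h)$.

The term $Ah$ contributes at most $C_1|h|_b$ to $|\tilde v|_b$, where $C_1\ge1$ is independent of $\tau$. Since $|D^3F_0(u)|\le C|u|^{p-1}$ and $p\alpha=1/2$, the map $\mathcal N$ has Lipschitz constant $O(\tau^{\alpha-b})$ from $|\cdot|_b$ to $|\cdot|_{b+1/2}$ on this set. Also $\mathcal N(0)=0$.

In (3.2), the function $g-g_0$ is globally Lipschitz. The last three terms vanish for $|x|<1$, and $u_*$ is bounded for $|x|\ge1$. Write the commutators in divergence form. The right-hand side then becomes a sum of spatial derivatives of order $k$ of terms that are uniformly bounded and Lipschitz in $(v,h)$ with values in the norm $|\cdot|_{b+\delta}$. Here either $k\le2$ and $\delta\in\{\alpha,pb\}$, or $k\le3$ and $\delta=0$. In each case $k/4+\delta<1$. Since $|t'|\ge\max(|t|,t-t')$ for $t'<t<0$,

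$$|t|^b\int_{-\tau}^t(t-t')^{-k/4}|t'|^{-b-\delta}\,dt'\le C\tau^{1-k/4-\delta}.$$

By (3.1), both the size and the Lipschitz constant of $(v,h)\mapsto\tilde h$ tend to zero with $\tau$.

For small $\tau$, our map is therefore a contraction of the unit ball of the norm $\max(|v|_b,2C_1|h|_b)$. Its fixed point gives a solution of (1.1) with $\|u(t)-\chi u_*(t)\|_{L^\infty}\le C|t|^{-b}$. This solution is bounded on compact time intervals, so it is smooth for $t>-\tau$ by bootstrapping with (3.1). Since $b<\alpha$ and $\|\chi u_*(t)\|_{L^\infty}$ is comparable to $|t|^{-\alpha}$, the theorem follows on restarting at a time $-T$ close to 0 and translating time. ∎

## 4. The critical exponent.

We next show that blow-up is impossible at $p=4$. The proof combines Pohozaev's identity with the classical rescaling method; see [5], and [2] for equations of the present type.

**THEOREM 4.1.** *Let $m\ge1$, and let $F\in C^\infty(\mathbb R^m)$ be bounded below with $|D^2F(u)|\le C(1+|u|^4)$. For every smooth $u^0$, the solution of (1.1) is global, smooth, and bounded on $\Omega\times[0,\infty)$.*

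*Proof.* By (3.1), a unique smooth solution exists as long as its maximum norm stays finite. The energy law and conservation of the mean bound $\|u(t)\|_{H^1}$ and $\int\|\nabla\mu\|^2dt$ on the whole interval of existence.

Suppose $u$ is unbounded. Choose $(x_j,t_j)$ with $N_j=|u(x_j,t_j)|=\max_{t\le t_j}\|u(t)\|_{L^\infty}\to\infty$, and set

$$u_j(x,t)=N_j^{-1}u(x_j+N_j^{-2}x,\ t_j+N_j^{-8}t),\qquad F_j(v)=N_j^{-6}F(N_jv).$$

For large $j$, the function $u_j$ solves (1.1) with potential $F_j$ on $\mathbb R^3\times[-2,0]$, and $|u_j|\le1$ there. Along a subsequence, $F_j\to F_\infty$ in $C^1_{\rm loc}$, where $\nabla F_\infty$ is locally Lipschitz and

$$0\le F_\infty(v)\le C|v|^6,\qquad |\nabla F_\infty(v)|\le C|v|^5.$$

Duhamel's formula gives equicontinuity on $\mathbb R^3\times[-1,0]$. We may thus assume that $u_j\to U$ locally uniformly there, with $|U(0,0)|=1$.

The integrals of $|\nabla u|^2$ and $|u|^6$ over a period cell are invariant under this scaling. Hence $\nabla U(t)\in L^2(\mathbb R^3)$ and $U(t)\in L^6(\mathbb R^3)$. The space-time integral of $|\nabla\mu|^2$ is also invariant, and it tends to zero over the shrinking intervals $[t_j-N_j^{-8},t_j]$. Therefore $-\Delta U+\nabla F_\infty(U)$ is independent of $x$, and $U_t=0$. Testing with $R^{-3}\chi(x/R)$ for a cutoff $\chi$, and letting $R\to\infty$, shows that

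$$-\Delta U+\nabla F_\infty(U)=0.$$

By elliptic regularity, $U\in C^2$. Multiplying by $\chi(x/R)\,x\cdot\nabla U$ and letting $R\to\infty$ gives

$$\frac12\int|\nabla U|^2+3\int F_\infty(U)=0.$$

So $U$ is a constant in $L^6(\mathbb R^3)$, which contradicts $|U(0)|=1$. ∎

## 5. $H^2$ bounds for the SAV scheme.

### 5.1. Supercritical growth.

**THEOREM 5.1.** *Let $F\ge1$, $u^0$, and $T$ be as in Theorem 3.1. Then the solution of (1.2) satisfies*

$$\lim_{\Delta t\to0}\ \max_{n\Delta t\le T}\|u^n\|_{L^\infty}=\infty.$$

*In particular, the same holds for the $H^2$ norm.*

*Proof.* Suppose $\|u^n\|_{L^\infty}\le K$ for $n\Delta t\le T$ along a sequence $\Delta t\to0$. The increments $d^n=u^{n+1}-u^n$ satisfy $\|d^n\|^2\le\Delta t\|\nabla\mu^{n+1}\|\|\nabla d^n\|$. Hence (1.3) gives $\sum_n\|d^n\|^2\le C\Delta t^{1/2}$. For $(n+1)\Delta t\le T$, Taylor's formula yields

$$\Big|\sqrt{E_1[u^{n+1}]}-\sqrt{E_1[u^n]}-(r^{n+1}-r^n)\Big|\le C(K)\|d^n\|^2.$$

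Summing, and using $|r^{n+1}-r^n|\le C(K)\|d^n\|$, we find that $r^{n+1}/\sqrt{E_1[u^n]}\to1$ uniformly in this range.

Fix $T'<T$. By (1.3), the piecewise linear interpolants are bounded in $L^\infty(0,T';H^1)\cap H^1(0,T';H^{-1})$. A subsequence converges in $C([0,T'];L^2)$ to a weak solution of (1.1) with datum $u^0$, bounded by $K$. Bounded weak solutions are unique, by Duhamel's formula and Gronwall's inequality with kernel $(t-t')^{-1/2}$. Thus $|u|\le K$ on $[0,T']$ for every $T'<T$, which contradicts Theorem 3.1. ∎

### 5.2. Critical growth.

**COROLLARY 5.2.** *Let $F\ge1$ and $u^0$ be as in Theorem 4.1, and let $T>0$. For all sufficiently small $\Delta t$ and $n\Delta t\le T$,*

$$\|u^n\|_{H^2}\le C,\qquad \|u^n-u(n\Delta t)\|_{H^1}\le C\Delta t,$$

*where $C$ depends on $F$, $u^0$, and $T$.*

*Proof.* Let $K$ bound $|u|$. Choose a smooth $\tilde F\ge1$ that equals $F$ for $|u|\le K+2$ and is constant outside a larger ball. It has the same exact solution and satisfies (1.4) with $p<4$. The results of [8] recalled in section 1 give both estimates for the scheme with $\tilde F$. By Agmon's inequality, its error in $L^\infty$ is $O(\Delta t^{1/2})$. For small $\Delta t$ its iterates are bounded by $K+1$, so they coincide with those for $F$. ∎

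The explicit dependence on the data in (1.5), however, is lost at $p=4$.

**PROPOSITION 5.3.** *Let $m=1$, $F(u)=1+u^6$, and $T=1$. There is an $M$ for which no constant $C(M)$ makes (1.5) valid at $n=1$ for all smooth data and steps $\Delta t\le1$ with $\sup_n(\|u^n\|_{H^1}+|r^n|)\le M$.*

*Proof.* Assume the contrary. With $R=(I+\Delta t\,\Delta^2)^{-1}$ and $g=g(u^0)$, the first step is

$$u^1=Ru^0+\Delta t\,\frac{2E_1[u^0]+(g,Ru^0-u^0)}{2E_1[u^0]+\Delta t\,(R\nabla g,\nabla g)}\,R\Delta g.$$

Fix $0\ne\varphi\in C_c^\infty(\mathbb R^3)$ and $\kappa,\tau>0$. Take $u^0=\kappa\varepsilon^{-1/2}\varphi(x/\varepsilon)$ and $\Delta t=\tau\varepsilon^4$. By (1.3), a single $M$ serves for all small $\varepsilon$.

Multiply (1.5) by $\varepsilon^2/\kappa^2$ and let $\varepsilon\to0$. By Parseval's identity, the norms and inner products are Riemann sums converging to their counterparts on $\mathbb R^3$. With $R_\tau=(I+\tau\Delta^2)^{-1}$, we obtain

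$$\|\Delta R_\tau(\varphi+c\,\Delta\varphi^5)\|^2\le\|\Delta\varphi\|^2+\tau\|\Delta^2\varphi\|^2,$$

where

$$c=6\tau\kappa^4\,\frac{2e+6\kappa^6(\varphi^5,R_\tau\varphi-\varphi)}{2e+36\tau\kappa^{10}(R_\tau\nabla\varphi^5,\nabla\varphi^5)},\qquad e=|\Omega|+\kappa^6\int\varphi^6.$$

Letting $\kappa\to\infty$ and then $\tau\to0$ gives

$$\Big\|\Delta\varphi+\frac{\int\varphi^6}{3\|\nabla\varphi^5\|^2}\,\Delta^2\varphi^5\Big\|\le\|\Delta\varphi\|.$$

This fails for $\varphi_k=\psi\,(1+k^{-3}\sin kx_1)$ with $0\ne\psi\in C_c^\infty(\mathbb R^3)$ and $k$ large. Indeed, $\varphi_k\to\psi$ in $C^2$, whereas $\Delta^2\varphi_k^5=5k\psi^5\sin kx_1+O(1)$. ∎

## 6. Concluding remarks.

For periodic three-dimensional $H^{-1}$ gradient flows with an arbitrary number of components, a lower bound on $F$ and the growth condition (1.4) guarantee global regularity exactly when $p\le4$. The inequality (1.5) holds throughout this class exactly when $p<4$. Above the critical exponent the obstruction lies in the equation itself, so it cannot be removed by choosing a different convergent scheme.

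The blow-up construction has limitations. The potential is designed for the solution, its Hessian is necessarily unbounded below, and we have not tried to minimize the number 44. We do not prove blow-up for a scalar equation or for a polynomial potential. Any proof of global regularity for those classes with $p>4$ would have to use more than the energy law, coercivity, and the growth bounds, since our examples have all three.
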